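\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\winner}{\alpha^*}
\newcommand{\win}{\mathsf{win}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\poly}{|I|^{\bigoh(1)}}

\title{On Controlling Knockout Tournaments\\ With Few Unpredictable Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The designer of a single-elimination tournament seldom knows the result of every match in advance. Bla\v{z}ej, Gupta, Ramanujan and Strulo showed that seeding in favor of a chosen player is fixed-parameter tractable in the number of uncertain matches plus the feedback arc set number of the certain results. They proposed extending this to feedback vertex sets, and we give such an extension.

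Suppose that all players outside a set of size $k$ are linearly ranked. If this set contains both players of every uncertain match, we solve simultaneous and probabilistic tournament fixing in time $2^{\bigoh(k^2)}$ times a polynomial. For the simultaneous problem this is optimal under the Exponential Time Hypothesis. For the original parameter $c$, we reduce the dependence from doubly exponential to $2^{\bigoh(c\log c)}$. If the $k$ players have arbitrary winning probabilities against everyone, we give a fixed-parameter additive approximation scheme, and a fixed-parameter algorithm for winning with probability one. In this last setting, exact optimization in polynomial time is impossible already for $k=3$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

In a single-elimination (SE) tournament, $n$ players are placed on the leaves of a perfect binary tree. At each inner node the winners of the two children play a match, and the winner at the root is the champion. The placement, called a \emph{seeding}, can decide who the champion is. \textsc{Tournament Fixing} (TF) asks whether some seeding makes a chosen player $\winner$ the champion when the result of every possible match is known. TF is NP-hard~\cite{Aziz}. It is fixed-parameter tractable (FPT) in the feedback arc set (FAS) number of the digraph of results~\cite{RS,GRSZ}, and even in its feedback vertex set (FVS) number~\cite{Zehavi}.

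Bla\v{z}ej, Gupta, Ramanujan and Strulo~\cite{BGRS} began the parameterized study of two variants with imperfect information. In \textsc{Simultaneous TF} (STF) there are $m$ scenarios, each a tournament digraph, and one seeding must make $\winner$ win in all of them. In \textsc{Probabilistic TF} (PTF) each match has given winning probabilities, and $\winner$ must win with probability at least $p^*$. Call a pair of players \emph{uncertain} if the scenarios disagree on it, or if its winning probability is fractional. The main theorem of~\cite{BGRS} states that STF is FPT in
\[
c=(\text{number of uncertain pairs})+(\text{FAS number of the certain results}),
\]
and the same is then deduced for PTF. The running times proved there are doubly exponential in $c$. That paper closes by proposing a probabilistic version of the FVS parameterization.

\paragraph*{Our contributions}
A \emph{modulator} is a set of players, including $\winner$, such that the results among the other players are certain and follow a linear ranking. It is \emph{closed} if it contains both players of every uncertain pair. Up to a constant factor, the size of a smallest closed modulator is one plus the FVS number of the certain results plus the number of players in uncertain pairs. It is at most $2c+1$. We obtain the following bounds for STF, omitting polynomial factors (Theorems~\ref{thm:stf} and~\ref{thm:eth}).
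\begin{itemize}
\item With a closed modulator of size $k$, STF is solvable in time $2^{\bigoh(k^2)}$. Under the Exponential Time Hypothesis (ETH), time $2^{o(k^2)}$ is impossible.
\item With any modulator of size $k$, STF is solvable in time $2^{\bigoh(m^2k^2)}$. The parameter $m$ cannot be dropped unless $\mathrm{FPT}=\mathrm{W}[2]$.
\item STF is solvable in time $2^{\bigoh(c\log c)}$.
\end{itemize}

\textbf{Implications for PTF:}
The bound $2^{\bigoh(k^2)}$ for closed modulators and the bound $2^{\bigoh(c\log c)}$ also hold for finding an optimal seeding in PTF (Theorem~\ref{thm:ptf}). This gives the FVS parameterization proposed in~\cite{BGRS}.

We then drop closedness, so that $k$ players have arbitrary winning probabilities against everyone. In this setting we find a seeding within an additive $\varepsilon$ of the optimum in time $(k/\varepsilon)^{\bigoh(k^3/\varepsilon)}$, and we solve the case $p^*=1$ exactly in time $2^{\bigoh(k^2)}$ (Theorem~\ref{thm:open}). For general $p^*$ there is no polynomial-time exact algorithm even when $k=3$, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:three}).

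\textbf{Implications for TF:}
We do not speed up TF itself. Our bound in terms of $c$ matches the bound known for TF in terms of the FAS number~\cite{GRSZ}. In contrast, our lower bound shows that, under ETH, Zehavi's $2^{\bigoh(k\log k)}$ bound for the FVS number~\cite{Zehavi} does not extend to STF with a closed modulator of size $k$.

\paragraph*{Motivation for the parameters}
The parameter $c$ counts exceptional matches, whereas a modulator counts exceptional players. Add to a ranked field one player who beats exactly those of odd rank. Then $c=\Omega(n)$, but there is a closed modulator of size at most two. If instead every match of the new player is uncertain, then $n-1$ pairs are uncertain, and there is still a modulator of size at most two.

\subsection{Related work}
Vu, Altman and Shoham~\cite{Vu} initiated the complexity-theoretic study of optimal seedings. Recent work on deterministic TF considers the degrees of $\winner$ and subset feedback sets~\cite{Wang,Liu}. In the probabilistic setting there is work on sensitivity to errors in the probabilities~\cite{CIT}, on manipulation by coalitions~\cite{CMZ25}, and on challenge-the-champ tournaments~\cite{Bhaskar}.

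Our algorithms reuse several ideas. The skeleton defined below is the blueprint subtree of~\cite{BGRS}, a relative of the templates of Ramanujan and Szeider~\cite{RS}. Guessing the positions of the exceptional players and filling in the others greedily is the approach of Gupta, Roy, Saurabh and Zehavi~\cite{GRSZ} and of Zehavi~\cite{Zehavi}. Chaudhary, Molter and Zehavi~\cite{CMZ24} use dynamic programming over ranked players and open subtournaments for a different objective. Our main new step is to cut the skeleton into few paths on which the opponents can be sorted by strength, in a way that works for all scenarios at once or loses little probability.

\section{Preliminaries}\label{sec:prelims}

We write $[a]=\{1,\dots,a\}$, and $|I|$ denotes the input size. The player set $N$ has size $n=2^L$ with $L\ge2$, and $T$ is the perfect binary tree with $n$ leaves. Leaves have height $0$, and a match at height $j$ is played in \emph{round} $j$. A seeding is a bijection between the leaves and $N$. Automorphisms of $T$ do not change any match, so we identify objects that differ only by such an automorphism.

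A \emph{probability matrix} $P$ has rational entries $P_{a,b}=1-P_{b,a}\in[0,1]$ for distinct $a,b\in N$. Player $a$ beats $b$ with probability $P_{a,b}$, independently of other matches. We regard a tournament digraph as a probability matrix with entries $0$ and $1$, where an arc $ab$ means that $a$ beats $b$.

Let $\win_P(\gamma)$ be the probability that $\winner$ is the champion under the seeding $\gamma$. It is computable in polynomial time~\cite{Vu}. Indeed, let $q_v(a)$ be the probability that $a$ wins at the node $v$. If $v$ has children $u,u'$ and $a$ is seeded in the subtree of $u$, then $q_v(a)=q_u(a)\sum_b q_{u'}(b)P_{a,b}$.

The \emph{certainty digraph} of an instance consists of the arcs common to all scenarios in STF, or of the arcs of probability one in PTF. For STF, \cite{BGRS} calls it the shared digraph and calls the uncertain pairs private arcs. The FAS number (FVS number) of a digraph is the least number of arcs (vertices) whose deletion makes it acyclic.

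\begin{definition}[Modulators]
A set $X\subseteq N$ with $\winner\in X$ is a \emph{modulator} if the certainty digraph induces an acyclic tournament on $N\setminus X$. It is \emph{closed} if every uncertain pair is a subset of $X$.
\end{definition}

Suppose the certainty digraph has FVS number $f$, and exactly $u$ players belong to uncertain pairs. Then a smallest closed modulator has size between $\max(f,u,1)$ and $f+u+1$.

A smallest modulator can be found in time $3^k\poly$, where $k$ is its size. Start from $\{\winner\}$ and branch on the players of any remaining uncertain pair or directed triangle. For a smallest closed modulator, first add all players of uncertain pairs.

\begin{lemma}[Folklore]\label{lem:log}
For every positive integer $s$ we have $L^s\le(2s)^s n$.
\end{lemma}
\begin{proof}
We have $(L/2)^s\le(\ln n)^s\le s!\,e^{\ln n}\le s^s n$.
\end{proof}

Our lower bounds use the following known results.

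\begin{proposition}[\cite{DF1,DF2,IPZ,Tovey}]\label{prop:known}
Given a graph $G$ and a parameter $s\ge1$, it is $\mathrm{W}[2]$-hard to decide whether $G$ has a dominating set of size at most $s$. It is $\mathrm{W}[1]$-hard to decide whether $G$ has a \emph{perfect code} of size $s$, that is, $s$ vertices whose closed neighborhoods partition $V(G)$.

Under ETH, no algorithm decides in time $2^{o(\nu)}$ the satisfiability of CNF formulas with $\nu$ variables, at most three literals per clause, and at most three occurrences per variable.
\end{proposition}

\section{The Algorithm for STF and its Analysis}\label{sec:stf}

This section solves the following problem and develops the tools that Section~\ref{sec:ptf} applies to PTF.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textsc{Simultaneous Tournament Fixing (STF)}\\
\textbf{Input:} Tournament digraphs $D_1,\dots,D_m$ on $N$, and a player $\winner\in N$.\\
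\textbf{Question:} Is there a seeding $\gamma$ with $\win_{D_i}(\gamma)=1$ for every $i\in[m]$?
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:stf}
STF can be solved within each of the following time bounds:
\begin{enumerate}
\item[(a)] $2^{\bigoh(k^2)}\poly$, where $k$ is the size of a smallest closed modulator;
\item[(b)] $2^{\bigoh(m^2k^2)}\poly$, where $k$ is the size of a smallest modulator;
\item[(c)] $2^{\bigoh(c\log c)}\poly$, where $c$ is the number of uncertain pairs plus the FAS number of the certainty digraph.
\end{enumerate}
\end{theorem}

The exponent in (a) is optimal, as we prove in Section~\ref{sec:eth}.

\begin{theorem}\label{thm:eth}
Under ETH, STF cannot be solved in time $2^{o(k^2)}\poly$, even when a closed modulator of size $k$ is given.
\end{theorem}

In (b), the number of scenarios has to be part of the parameter.

\begin{lemma}\label{lem:two}
If STF is solvable in polynomial time on instances with a modulator of size two, then $\mathrm{FPT}=\mathrm{W}[2]$.
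\end{lemma}
\begin{proof}
Let $(G,s)$ be an instance of \textsc{Dominating Set} and put $L=s+\lceil\log_2|V(G)|\rceil+2$. Add $L-1-s$ isolated vertices to obtain $G'$. Then $G'$ has fewer than $2^{L-1}$ vertices, and it has a dominating set of size at most $L-1$ exactly when $(G,s)$ is a yes-instance.

The $2^L$ players are $\winner$, a rival $x$, the vertices of $G'$, and dummies. Rank the vertices and the dummies linearly, with the dummies weakest. For each vertex $v$ create a scenario in which $\winner$ loses only to $x$, and $x$ loses exactly to the closed neighborhood of $v$.

At most $L-1$ subtrees join the path of $x$ before it meets the path of $\winner$, and their winners do not depend on the scenario. If $\winner$ always wins, then in every scenario one of these winners beats $x$. So the vertices among them dominate $G'$.

Conversely, given a dominating set of size at most $L-1$, seed $x$ and $\winner$ in different halves. Put the members of the set in distinct subtrees that join the path of $x$ within its half. Put all other vertices in the half of $\winner$, and fill up with dummies. Then $x$ never reaches the final, so $\winner$ always wins. Since $n=\bigoh(2^s|V(G)|)$, the lemma follows from Proposition~\ref{prop:known}.
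\end{proof}

We now turn to Theorem~\ref{thm:stf}. Fix a modulator $X$, not necessarily closed, and let $k=|X|$ and $R=N\setminus X$. Among players of $R$, ``stronger'' and ``$\max$'' refer to their ranking. Let $R_i$ be the set of the $i$ strongest players of $R$.

\paragraph*{Skeletons and leaders.}
A \emph{placement} is an injection from $X$ to the leaves of $T$. Its \emph{skeleton} is the union of the paths from these leaves to the root. The skeleton has $k$ leaves and $k-1$ \emph{branching nodes}, which have two children in the skeleton. Its other nodes are \emph{passing nodes}. A \emph{segment} is a maximal path of passing nodes. Each segment lies directly above a leaf or a branching node, so there are at most $2k-1$ segments.

The child of a passing node $v$ that lies outside the skeleton is the root of the \emph{side tree} of $v$. If $v$ has height $j$, this tree has $w(v)=2^{j-1}$ leaves. In a seeding that extends the placement, the side tree contains only players of $R$, so it is always won by its strongest player. We call this player the \emph{leader} $\lambda(v)$. The placement and the leaders determine the distribution of all results on the skeleton.

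For a subpath of a segment, the \emph{entering} player is the winner at the skeleton node directly below it. The \emph{leaving} player is the winner at its top node.

\begin{observation}\label{obs:pass}
Let a subpath of a segment have leaders $r_1,\dots,r_s$ from bottom to top, and let $y$ enter it. If $y\in R$, then $\max(y,r_1,\dots,r_s)$ leaves. If $y\in X$ wins all its matches on the subpath, then $y$ leaves. If $y\in X$ is eliminated by $r_j$, then $\max(r_j,\dots,r_s)$ leaves.
\end{observation}

\begin{lemma}\label{lem:pack}
Fix a placement and an injection $\lambda$ from its passing nodes to $R$. Some seeding extends the placement and has leaders $\lambda$ if and only if
\begin{equation}\label{eq:pack}
\sum_{v:\ \lambda(v)\in R_i}w(v)\ \ge\ i\qquad\text{for every } i\in[|R|].
\end{equation}
Such a seeding can then be found in polynomial time.
\end{lemma}
\begin{proof}
In a seeding, each player of $R_i$ lies in a side tree whose leader is in $R_i$. This proves necessity.

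Conversely, insert the players of $R$ from strongest to weakest. A player $\lambda(v)$ goes into the side tree of $v$, which is still empty. If the $i$-th player is not a leader, it goes to a free leaf of a side tree whose leader has already been inserted. Such a leaf exists, because by~\eqref{eq:pack} these trees have at least $i$ leaves and only $i-1$ are occupied. The side trees have $|R|$ leaves in total, so this gives a seeding, and its leaders are as prescribed.
\end{proof}

A subpath of a segment is \emph{sorted} if its leaders get stronger from bottom to top. Suppose we permute the leaders on a subpath so that it becomes sorted. For each $i$, its leaders from $R_i$ then occupy its highest nodes, which have the largest weights. So~\eqref{eq:pack} remains true. Hence we can \emph{sort} any subpath and obtain a seeding with the same placement and the same leaders elsewhere. Sorting may change the champion, so the subpaths must be chosen with care.

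\begin{definition}[Plans]
A \emph{plan} is a placement together with a partition of its segments into subpaths, called \emph{runs}. A seeding \emph{follows} the plan if it extends the placement and every run is sorted. The leader at the top node of a run $\rho$ is then its \emph{captain}, denoted by $\mathsf{cap}(\rho)$. The \emph{checkpoints} of the plan are the leaves of the skeleton, the branching nodes, and the top nodes of the runs.
\end{definition}

For a seeding that follows a plan, the \emph{local probabilities} under $P$ are the numbers
\[
P_{x,\mathsf{cap}(\rho)}\quad\text{and}\quad\prod_{v\in\rho}P_{x,\lambda(v)},\qquad\text{for all $x\in X$ and all runs $\rho$.}
\]
Together with the order of the captains, they are all we need to know about the leaders.

\begin{lemma}\label{lem:compress}
Let $P$ be a probability matrix that agrees with the ranking on $R$. Let $\gamma$ and $\gamma'$ follow the same plan with at most $p$ runs. Suppose that ordering the runs by the strength of their captains gives the same order for both seedings.
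\begin{enumerate}
\item[(i)] If corresponding local probabilities differ by at most $\theta$, then $|\win_P(\gamma)-\win_P(\gamma')|\le(p+k)\theta$.
\item[(ii)] If corresponding local probabilities are always both $0$, both $1$, or both fractional, then $\win_P(\gamma)=1$ if and only if $\win_P(\gamma')=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Observation~\ref{obs:pass} and induction, the winner at each checkpoint is a member of $X$ or a captain. Represent a member of $X$ by itself and a captain by its run. These symbols are generated from the leaves upwards in at most $p+k-1$ steps, one per run and one per branching node. Different steps use different matches. The rules are as follows.
\begin{itemize}
\item If $x\in X$ enters a run $\rho$, the output is $x$ with probability $\prod_{v\in\rho}P_{x,\lambda(v)}$, and otherwise it is $\rho$.
\item If a run symbol $\sigma$ enters a run $\rho$, or meets the symbol $\rho$ at a branching node, the output is the one with the stronger captain.
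\item At a branching node, $x\in X$ beats $x'\in X$ with probability $P_{x,x'}$, and beats the symbol $\rho$ with probability $P_{x,\mathsf{cap}(\rho)}$.
\end{itemize}
For (i), couple the two processes so that a step with equal inputs has different outputs with probability at most $\theta$. The symbols at the root then differ with probability at most $(p+k)\theta$. For (ii), the two processes have the same transitions of positive probability, and hence the same possible symbols at the root.
\end{proof}

\paragraph*{Dynamic programming.}
Let $M$ be a finite commutative monoid and let $\varphi\colon R\to M$. For a seeding that follows a plan, its \emph{signature} consists of the order of the runs by the strength of their captains, together with the two elements
\[
\varphi(\mathsf{cap}(\rho))\quad\text{and}\quad\prod_{v\in\rho}\varphi(\lambda(v))
\]
of $M$ for each run $\rho$. Each of our algorithms applies the next lemma with a suitable monoid.

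\begin{lemma}\label{lem:family}
Given $\varphi$ and an integer $p\ge k$, we can compute a family $\mathcal F(p,\varphi)$ of seedings with the following property. Whenever a seeding follows a plan with at most $p$ runs, some member of the family follows that plan and has the same signature. The computation takes $(pL|M|)^{\bigoh(p)}n^{\bigoh(1)}$ steps, counting an operation in $M$ as one step.
\end{lemma}
\begin{proof}
We first enumerate the plans. Write $X=\{x_1,\dots,x_k\}$. For each $j\ge2$, record the height at which the path of $x_j$ first meets the path of an earlier player, and the index of such a player. By induction on $j$, these data determine the placement up to an automorphism of $T$. So there are at most $(kL)^k$ placements. Each has at most $kL$ passing nodes, and the runs are determined by their bottom nodes. This gives at most $(kL)^k(kL+1)^p$ plans.

Fix a plan and scan $R$ from strongest to weakest. At step $i$, the current player is either skipped or made the leader of the highest unassigned node of some run. The step is \emph{legal} if afterwards the assigned nodes have total weight at least $i$. By Lemma~\ref{lem:pack}, the sequences of $|R|$ legal steps that assign all passing nodes yield exactly the leader maps of the seedings that follow the plan.

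The \emph{state} after a step records
\begin{itemize}
\item the number of assigned nodes in each run;
\item for each run already started, the $\varphi$-value of its captain and the product of the $\varphi$-values of its leaders so far;
\item the order in which these runs were started.
\end{itemize}
There are at most $(L+1)^p(|M|+1)^{2p}(p+1)^p$ states. The index $i$, the previous state and the choice made at step $i$ determine both the legality of the step and the next state. It therefore suffices to keep one partial assignment for each reachable state after each step.

A final state in which all passing nodes are assigned determines the signature, since runs are started in the order of their captains. For each such state, we turn the stored assignment into a seeding by Lemma~\ref{lem:pack} and add it to the family.
\end{proof}

\paragraph*{Versions and types.}
It remains to show that few runs suffice. A \emph{version} is a pair $(x,O)$ with $x\in X$ and $O\subseteq R$. In a tournament digraph $D$, the player $x$ \emph{has} the version $(x,O)$ if $O$ is the set of players of $R$ that $x$ beats.

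Fix a set $\mathcal V$ of $\kappa$ versions, with at least one for each member of $X$. Call $D$ \emph{compatible} if it agrees with the ranking on $R$ and the version of each $x\in X$ in $D$ belongs to $\mathcal V$. The arcs inside $X$ are unrestricted.

\begin{lemma}\label{lem:cut}
For every seeding $\gamma$ there is a seeding $\gamma'$ that follows a plan with at most $3\kappa$ runs and has the same champion as $\gamma$ in every compatible tournament digraph.
\end{lemma}
\begin{proof}
For each $(x,O)\in\mathcal V$, consider the passing nodes on the path from $x$ to the root whose leader is not in $O$. Mark the lowest of them, if there is one. Start a run at the bottom of each segment and at each marked node. This gives at most $2k-1+\kappa\le3\kappa$ runs. Obtain $\gamma'$ by sorting every run.

Fix a compatible $D$. We show by induction from the leaves that each checkpoint has the same winner under $\gamma$ and $\gamma'$. This is immediate for leaves and branching nodes. So consider a run $\rho$ that is entered by the same player $y$ under both seedings. If $y\in R$, or if $y$ beats all leaders of $\rho$, then by Observation~\ref{obs:pass} the order of these leaders does not matter.

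Otherwise $y\in X$ has a version $(y,O)$, and some leader of $\rho$ is outside $O$. Since $y$ reaches $\rho$ under $\gamma$, it has beaten all leaders on its path below $\rho$. So the node marked for $(y,O)$ lies in $\rho$, and must be its bottom node. Under $\gamma$, therefore, $y$ loses its first match on $\rho$, and the strongest leader of $\rho$ leaves. Under $\gamma'$, the player $y$ loses somewhere on $\rho$, and the captain leaves. This is the same player.
\end{proof}

The \emph{type} of $r\in R$ is $\tau(r)=\{(x,O)\in\mathcal V: r\in O\}$. Let $t\le2^\kappa$ be the number of distinct intersections of types, counting $\mathcal V$ as the empty intersection.

\begin{lemma}\label{lem:rep}
In time $(\kappa t)^{\bigoh(\kappa)}n^{\bigoh(1)}$ we can compute a family $\mathcal F$ of seedings with the following property. For every seeding $\gamma$ there is $\gamma''\in\mathcal F$ such that $\win_D(\gamma'')=\win_D(\gamma)$ for all compatible $D$.
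\end{lemma}
\begin{proof}
Let $M$ be the monoid of intersections of types under $\cap$, and take $\mathcal F=\mathcal F(3\kappa,\tau)$. Lemmas~\ref{lem:family} and~\ref{lem:log} give the running time.

Given $\gamma$, take $\gamma'$ from Lemma~\ref{lem:cut}, and take $\gamma''\in\mathcal F$ with the same plan and signature as $\gamma'$. Suppose $x$ has the version $(x,O)$ in a compatible $D$. Then $x$ beats the captain of a run exactly when $(x,O)$ belongs to the type of that captain. It beats all leaders of the run exactly when $(x,O)$ belongs to the intersection of their types. So $\gamma'$ and $\gamma''$ have the same local probabilities under $D$, and Lemma~\ref{lem:compress}(i) applies with $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stf}]
Given a modulator $X$, let $\mathcal V$ consist of the versions that occur in $D_1,\dots,D_m$. Every $D_i$ is then compatible. By Lemma~\ref{lem:rep}, it suffices to test each member of $\mathcal F$ in every scenario. This takes time $(\kappa t)^{\bigoh(\kappa)}\poly$.

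For (a), take a smallest closed modulator. Each of its members has only one version, so $\kappa=k$ and $t\le2^k$. For (b), take a smallest modulator. Then $\kappa\le mk$ and $t\le2^{mk}$.

For (c), note that some linear order of $N$ has at most $c$ backward arcs in $D_1$. We find one in time $3^c\poly$ by branching on which arc of a directed triangle to reverse. Let $X$ consist of $\winner$, the ends of the backward arcs, and the players of the uncertain pairs. Every arc with an end outside $X$ is certain and points forward. So $X$ is a closed modulator, and $\kappa=|X|\le4c+1$. The type of $r\in R$ corresponds to the set of members of $X$ that precede $r$. The types are thus nested, and $t\le\kappa+1$.
\end{proof}

\section{Application to PTF}\label{sec:ptf}

An instance of PTF consists of a probability matrix $P$, the player $\winner$ and a rational number $p^*$. It asks whether $\win_P(\gamma)\ge p^*$ for some seeding $\gamma$. Closed modulators are handled by the family we have already built.

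\begin{theorem}\label{thm:ptf}
A seeding that maximizes $\win_P$ can be found in time $2^{\bigoh(k^2)}\poly$, where $k$ is the size of a smallest closed modulator. It can also be found in time $2^{\bigoh(c\log c)}\poly$, where $c$ is the number of uncertain pairs plus the FAS number of the certainty digraph.
\end{theorem}
\begin{proof}
No pair plays twice, so we may draw all results in advance. This gives a random tournament digraph $D$ with $\win_P(\gamma)=\mathbb E[\win_D(\gamma)]$ for every $\gamma$. If $X$ is a closed modulator, each $x\in X$ has the same version in all possible outcomes $D$. The family of Lemma~\ref{lem:rep} for these $|X|$ versions therefore contains an optimal seeding, which we find by evaluating $\win_P$ on every member. The two time bounds follow by choosing $X$ as in the proof of Theorem~\ref{thm:stf}(a) and~(c), with any possible outcome in the role of $D_1$.
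\end{proof}

If the modulator is not closed, a single player can have exponentially many versions. The next two theorems describe what can still be done.

\begin{theorem}\label{thm:open}
Let $k$ be the size of a smallest modulator for $P$.
\begin{enumerate}
\item[(a)] For every rational $\varepsilon\in(0,1/2]$, a seeding $\gamma$ with $\win_P(\gamma)\ge\max_{\gamma'}\win_P(\gamma')-\varepsilon$ can be found in time $(k/\varepsilon)^{\bigoh(k^3/\varepsilon)}\poly$.
\item[(b)] PTF with $p^*=1$ can be solved in time $2^{\bigoh(k^2)}\poly$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:three}
If PTF is solvable in polynomial time on instances with a modulator of size three, then $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}

For Theorem~\ref{thm:open} we need a replacement for Lemma~\ref{lem:cut}. We now cut each segment according to how useful its possible leaving players are to $\winner$.

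\begin{lemma}\label{lem:probcut}
Let $X$ be a modulator of size $k$ for $P$, and let $\gamma$ be a seeding.
\begin{enumerate}
\item[(i)] For every positive integer $d$, some seeding $\gamma'$ follows a plan with at most $2kd$ runs and satisfies $\win_P(\gamma')\ge\win_P(\gamma)-2k/d$.
\item[(ii)] If $\win_P(\gamma)=1$, then some seeding $\gamma'$ follows a plan with at most $4k$ runs and satisfies $\win_P(\gamma')=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the fewer than $2k$ segments one at a time, always working with the current seeding. Let the segment have leaders $r_1,\dots,r_s$ from bottom to top. Let $\val(y)$ be the probability that $\winner$ becomes champion if $y$ is put at the top node of the segment and the rest of the tournament is played out. Permuting the leaders of this segment changes neither $\val$ nor the distribution of the entering player. Put
\[
\nu_j=\val\bigl(\max(r_j,\dots,r_s)\bigr)\in[0,1]\qquad\text{for }j\in[s].
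\]

Suppose we split the segment into runs and sort each of them. Consider the following events, which partition the outcomes.
\begin{itemize}
\item $E_y$, for a player $y$: the player $y$ enters the segment, and no member of $X$ is eliminated on it.
\item $E_\rho$, for a run $\rho$ of the segment: a member of $X$ enters the segment and is eliminated on $\rho$.
\end{itemize}
The probability that $x\in X$ survives a run is a product over its leaders, and so does not depend on their order. Hence sorting changes the probability of none of these events. On $E_y$ it does not change the leaving player either.

Let $\rho$ consist of the positions $a,\dots,b$, and suppose $E_\rho$ has positive probability. By Observation~\ref{obs:pass}, the winning probability conditioned on $E_\rho$ is a weighted average of $\nu_a,\dots,\nu_b$ before sorting. After sorting it is exactly $\nu_a$, because the captain leaves $\rho$ and so $\max(r_a,\dots,r_s)$ leaves the segment.

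For (i), start the first run at position $1$. After starting a run at $a$, start the next one at the first $j>a$ with $\nu_j>\nu_a+1/d$, if there is one. This gives at most $d$ runs. Within a run that starts at $a$, every $\nu_j$ is at most $\nu_a+1/d$. So sorting the runs of this segment loses at most $1/d$.

For (ii), let $j$ be the first position at which a member of $X$ is eliminated with positive probability. If there is none, use a single run $\rho$; then $E_\rho$ has probability zero and nothing is lost. Otherwise $\nu_j=1$, because $\winner$ wins with probability one. Use the runs $1,\dots,j-1$ (if $j>1$) and $j,\dots,s$. The event $E_\rho$ has probability zero for the former. For the latter, the conditional winning probability after sorting is $\nu_j=1$. Again nothing is lost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Compute a smallest modulator $X$.

(a) By decreasing $\varepsilon$ by a factor of at most two, we may assume that $1/\varepsilon$ is an integer. Put
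\[
d=\frac{4k}{\varepsilon},\qquad p=2kd,\qquad \eta=\frac{\varepsilon}{2(p+k)L},\qquad \Lambda=\eta^{-2}.
\]
Let $M=\{0,\dots,\Lambda\}^X$, with coordinatewise addition truncated at $\Lambda$. Let $\varphi(r)_x$ be the largest $e\in\{0,\dots,\Lambda\}$ with $P_{x,r}\le(1-\eta)^e$. We output the best member of $\mathcal F(p,\varphi)$.

Let $x\in X$, let $Q\subseteq R$ have at most $L$ elements, and let $e=\min(\Lambda,\sum_{r\in Q}\varphi(r)_x)$. We claim that
\begin{equation}\label{eq:round}
(1-\eta)^e-L\eta\ \le\ \prod_{r\in Q}P_{x,r}\ \le\ (1-\eta)^e.
\end{equation}
The upper bound is immediate. If $e<\Lambda$, then $P_{x,r}>(1-\eta)^{\varphi(r)_x+1}$ for each $r\in Q$. So the product is at least $(1-\eta)^{e+L}\ge(1-\eta)^e-L\eta$. If $e=\Lambda$, the lower bound holds because $(1-\eta)^\Lambda\le1/(1+\eta\Lambda)\le\eta$.

By Lemma~\ref{lem:probcut}(i), some seeding within $\varepsilon/2$ of the optimum follows a plan with at most $p$ runs. The family contains a seeding with the same plan and signature. By~\eqref{eq:round}, their local probabilities differ by at most $L\eta$. By Lemma~\ref{lem:compress}(i), their winning probabilities differ by at most $(p+k)L\eta=\varepsilon/2$.

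Finally, $p=8k^2/\varepsilon$ and $|M|=(kL/\varepsilon)^{\bigoh(k)}$. So the running time is $(kL/\varepsilon)^{\bigoh(k^3/\varepsilon)}\poly$, and Lemma~\ref{lem:log} gives the stated bound.

(b) Let $M=\{0,\frac12,1\}^X$, with coordinatewise minimum. Put $\varphi(r)_x=P_{x,r}$ if this number is $0$ or $1$, and $\varphi(r)_x=\frac12$ otherwise. The signature then determines, for each local probability, whether it is $0$, $1$ or fractional. By Lemmas~\ref{lem:probcut}(ii) and~\ref{lem:compress}(ii), if some seeding wins with probability one, then so does a member of $\mathcal F(4k,\varphi)$. Computing and testing this family takes time $(kL3^k)^{\bigoh(k)}\poly$, which is $2^{\bigoh(k^2)}\poly$ by Lemma~\ref{lem:log}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $(G,s)$ be an instance of \textsc{Perfect Code}. Put $b=s+\lceil\log_2|V(G)|\rceil$ and $L=b+2$, and let $U$ be the disjoint union of $V(G)$ and $[b]$. Let $\mathcal S$ consist of the sets $N_G[v]\cup\{i\}$ for $v\in V(G)$ and $i\in[s]$, and the sets $\{i\}$ for $s<i\le b$. Then $|\mathcal S|<2^{L-1}$. Some subfamily of $\mathcal S$ partitions $U$ exactly when $(G,s)$ is a yes-instance, and any such subfamily has $b$ members.

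Put $\theta=1/(10L^2)$. Choose distinct primes $\pi_e>4L|U|/\theta$ for $e\in U$, as small as possible; they have polynomial magnitude and can be found by sieving. For $S\subseteq U$ define
\[
u(S)=\prod_{e\in S}\frac{\pi_e}{\pi_e-1},\qquad\text{so that}\qquad 1\le u(S)\le \exp\Bigl(\frac{\theta}{4L}\Bigr)\le1+\frac{\theta}{2L}.
\]
Let $W=u(U)$. The numbers $\pi_e/(\pi_e-1)$ are multiplicatively independent, since the largest $\pi_e$ in a nontrivial relation could not cancel. Hence $u(S_1)\cdots u(S_b)=W$ if and only if each element of $U$ lies in exactly one $S_i$.

The modulator is $X=\{\winner,x,x'\}$. The set $R$ consists of the members of $\mathcal S$ and enough weaker dummies to make $2^L$ players. We treat each dummy as an empty set. The player $\winner$ beats all of $R$ and loses to $x$ and $x'$. For $r\in R$, set
\begin{gather*}
P_{x,r}=(1-\theta)u(r),\qquad P_{x',r}=\frac{1-\theta}{u(r)},\qquad P_{x,x'}=\frac1{1+W^2},\\
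p^*=1-(1-\theta)^b\frac{2W}{1+W^2}.
\end{gather*}
These are valid probabilities. In any match against $x$ or $x'$, a player of $R$ wins with probability at most $\theta'=\theta(1+\frac1{2L})$. Also,
\[
p^*\ \ge\ 1-(1-\theta)^b\ \ge\ b\theta-\frac{b^2\theta^2}{2}\ \ge\ b\theta-\frac{\theta}{20}.
\]

Call a seeding \emph{proper} if $x$ and $x'$ meet in round one and $\winner$ is in the other half. In that case, $\winner$ wins exactly when the survivor of this match loses to one of the $b$ leaders in its half. If $Z$ is the product of the $u$-values of these leaders, the winning probability is
\[
1-(1-\theta)^b\,\frac{Z+W^2/Z}{1+W^2}.
\]
This is at most $p^*$, with equality exactly when $Z=W$, that is, when the leaders partition $U$. Any $b$ members of $\mathcal S$ can be made these leaders. Fill their side trees with dummies, and put the other members of $\mathcal S$ in the half of $\winner$.

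Now consider a seeding that is not proper. If $\winner$ wins, one of two things happens. The first is that both $x$ and $x'$ are eliminated by players of $R$. A union bound over the rounds of these two distinct matches bounds its probability by $L^2\theta'^2$. The second is that $x$ and $x'$ meet, and the survivor loses to a player of $R$ before reaching the path of $\winner$. As the seeding is not proper, at most $b-1$ rounds are available for this loss. So the winning probability is at most
\[
(b-1)\theta'+L^2\theta'^2\ \le\ (b-1)\theta+\frac\theta2+\frac{9\theta}{40}\ <\ b\theta-\frac\theta{20}\ \le\ p^*.
\]
Thus the two instances are equivalent. The construction takes time polynomial in $2^s|V(G)|$, so the theorem follows from Proposition~\ref{prop:known}.
\end{proof}

\section{The Lower Bound for STF}\label{sec:eth}

We now prove Theorem~\ref{thm:eth}. The exponent $k^2$ in our algorithm comes from $\bigoh(k)$ captains, each with a type of $k$ bits. The reduction stores a truth assignment in the types of $\bigoh(k)$ ranked players and uses the scenarios to read it.

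\paragraph*{Words and tests.}
Take a formula as in Proposition~\ref{prop:known} and let $q=\lceil\sqrt{3\nu}\,\rceil\ge2$. We begin by grouping and coloring, as is common in such reductions (see, for example,~\cite{Cygan}). Split the variables into groups $V_1,\dots,V_q$ and the clauses into groups $C_1,\dots,C_q$, each of size at most $q$. Each occurrence of a literal belongs to one variable group and one clause group, and each group has at most $3q$ occurrences. Greedily color the occurrences with $6q$ colors so that no color appears twice in a group.

Let $A_i$ be the set of truth assignments to $V_i$. Let $B_j$ be the set of ways to choose one occurrence from each clause of $C_j$. We treat these $2q$ sets as disjoint and call their elements \emph{words}. There are at most $2q3^q$ words. We introduce $8q$ \emph{testers}, which beat all words except as follows.
\begin{itemize}
\item For each set $Y\in\{A_1,\dots,A_q,B_1,\dots,B_q\}$, the tester $x_Y$ loses to the words in $Y$.
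\item For each color $e$, the tester $x_e$ loses to a word in $A_i$ if $V_i$ has an occurrence of color $e$ and the word makes its literal true. It loses to a word in $B_j$ if $C_j$ has an occurrence of color $e$ and the word does not choose it.
\end{itemize}
The \emph{tests} are the triples $(i,j,x_{A_i})$ and $(i,j,x_{B_j})$ for all $i,j\in[q]$, together with the triple $(i,j,x_e)$ for each occurrence of color $e$ that belongs to $V_i$ and $C_j$. We say that players $a_1,\dots,a_q,b_1,\dots,b_q$ \emph{pass} the tests if, for every test $(i,j,x)$, at least one of $a_i$ and $b_j$ is a word that beats $x$.

\begin{lemma}\label{lem:tests}
If the formula is satisfiable, then some words $a_i\in A_i$ and $b_j\in B_j$ pass the tests. Conversely, if any players pass the tests, then the formula is satisfiable.
\end{lemma}
\begin{proof}
For words $a_i\in A_i$ and $b_j\in B_j$, the tests say exactly that every chosen literal is true. It remains to show that players who pass the tests must be words of this form. Suppose $a_i\notin A_i$. The tests with $x_{A_i}$ force $b_1,b_2\in A_i$. The tests with $x_{B_1}$ and $x_{B_2}$ then force $a_i\in B_1\cap B_2$, which is impossible. So $a_i\in A_i$ for all $i$, and the test $(1,j,x_{B_j})$ gives $b_j\in B_j$.
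\end{proof}

\paragraph*{Players and scenarios.}
Let $L=2q+6$. The set $X$ consists of the testers and of
\begin{itemize}
\item the \emph{strong} players $d_0,\dots,d_{L-4}$, $g_1,\dots,g_{2q}$ and $z$, who beat every word;
\item the \emph{weak} players $f_1,\dots,f_{2q}$, $h_1,\dots,h_{2q}$, $y$ and $\winner$, who lose to every word.
\end{itemize}
The set $R$ consists of the words, ranked arbitrarily, and enough weaker dummies to make $2^L$ players. Dummies lose to all of $X$. The scenarios will differ only inside $X$, so $X$ is a closed modulator of size $16q+6$.

To \emph{orient a chain} $(v_0,v_1,\dots)$ means to let $v_{l+1}$ beat $v_l$, and to let $v_l$ beat $v_{l'}$ whenever $l'\ge l+2$. There is one \emph{position scenario} for each of the following chains $(v_0,\dots,v_L)$:
\begin{align*}
&(d_0,\dots,d_{L-5},\,x,\,g_1,\,g_{q+1},\,y,\,\winner)&&\text{for each tester }x,\\
&(d_0,\dots,d_{L-5},\,d_{L-4},\,g_i,\,g_{q+i},\,y,\,\winner)&&\text{for each }i\in[q].
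\end{align*}
In it the chain is oriented. Each member of $X$ off the chain loses to $v_0,\dots,v_{L-1}$ and beats $\winner$. The remaining arcs are arbitrary.

Next, fix a tournament digraph $H$ on $X$ that contains the arcs $\winner z$ and $zy$, and the arcs $h_lg_l$ and $g_lf_l$ for all $l\in[2q]$. Let $H_{ij}$ arise from $H$ by reversing $g_if_i$ and $g_{q+j}f_{q+j}$. There is one \emph{test scenario} for each test $(i,j,x)$. In it the chain $(d_0,\dots,d_{L-5},x)$ is oriented, and its members beat the rest of $X$. All other arcs inside $X$ follow $H_{ij}$.

Given a seeding and $l\in[L]$, let $S_l$ be the subtree whose winner joins the path from $d_0$ to the root in round $l$. It has $2^{l-1}$ leaves.

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then some seeding makes $\winner$ win in every scenario.
\end{lemma}
\begin{proof}
Take words $a_i\in A_i$ and $b_j\in B_j$ that pass the tests, and write $w_i=a_i$ and $w_{q+j}=b_j$. For $l\in[2q]$, \emph{gate} $l$ is the following subtree with eight leaves, where each $\ast$ is a dummy:
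\[
\Bigl(\bigl((g_l,f_l),(w_l,\ast)\bigr),\ \bigl((h_l,\ast),(\ast,\ast)\bigr)\Bigr).
\]
Seed $d_0$ anywhere, and put $d_l$ in $S_l$ for $l\in[L-4]$. Put all testers in $S_{L-4}$. Put gates $1,\dots,q$ in $S_{L-3}$ and the other gates in $S_{L-2}$. Put $z$ and all unused words in one half of $S_{L-1}$, and $y$ in its other half. Put $\winner$ in $S_L$, and fill up with dummies. There is enough room, because $2^{L-5}>8q$ and $2^{L-3}>2q3^q$.

In a position scenario, $v_l$ is the only chain member in $S_l$. For $l\ne L-1$ it beats all other players there. In $S_{L-1}$, the players $z$ and $y$ win their halves and $y$ beats $z$. So each $v_l$ wins $S_l$ and then beats $v_{l-1}$. Thus $\winner$ is the champion.

In the test scenario for $(i,j,x)$, the same argument shows that $x$ wins round $L-4$ on the path of $d_0$. If $l\notin\{i,q+j\}$, then $g_l$ beats $f_l$ and $w_l$ and loses to $h_l$, so $h_l$ wins gate $l$. If $l\in\{i,q+j\}$, then $f_l$ beats $g_l$, and $w_l$ wins the gate. Hence $a_i$ wins $S_{L-3}$ and $b_j$ wins $S_{L-2}$. One of them eliminates $x$, so a word wins round $L-2$ on the path of $d_0$. This word loses to $z$, the winner of $S_{L-1}$, and $z$ loses to $\winner$ in the final.
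\end{proof}

\begin{lemma}\label{lem:sound}
If some seeding makes $\winner$ win in every scenario, then the formula is satisfiable.
\end{lemma}
\begin{proof}
Fix such a seeding. In any scenario, the \emph{elimination sequence} $u_0,u_1,\dots$ starts at $u_0=d_0$, and $u_l$ is the player who eliminates $u_{l-1}$. It ends at $\winner$. Its eliminations take place in strictly increasing rounds, so it has at most $L$ steps.

\emph{Position scenarios.} Define $\psi(v_l)=L-l$ on the chain. Let $\psi$ be $2$ on the rest of $X$, $3$ on the words and $1$ on the dummies. We check that $\psi(b)\le\psi(a)+1$ whenever $a$ beats $b$.
\begin{itemize}
\item Dummies beat only dummies, and $\winner$ beats only $y$ and dummies.
\item The player $y$ beats only $v_{L-2}$, members of $X$ off the chain, and dummies.
\item Every other $a$ has $\psi(a)\ge2$, so we only need to consider chain members $b$. If $a$ is on the chain, the inequality holds by the orientation. If $a\in X$ is off the chain, then $b=\winner$. If $a$ is a word, then $b$ is $\winner$, $y$, or a tester in the position $v_{L-4}$, so $\psi(b)\le4$.
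\end{itemize}
Since $\psi(d_0)=L$ and $\psi(\winner)=0$, the sequence has exactly $L$ steps and $\psi(u_l)=L-l$. Thus $u_l$ eliminates $u_{l-1}$ in round $l$, and so $u_l$ is seeded in $S_l$.

A strong chain member loses only to chain members. Therefore, if $u_{l-1}=v_{l-1}$ and this player is strong, then $u_l=v_l$. Applying this in all position scenarios shows that
\begin{itemize}
\item $d_l$ is in $S_l$ for $l\in[L-4]$, and every tester is in $S_{L-4}$;
\item $g_1,\dots,g_q$ are in $S_{L-3}$, and $g_{q+1},\dots,g_{2q}$ are in $S_{L-2}$.
\end{itemize}

\emph{Test scenarios.} Consider the scenario for $(i,j,x)$. The subtree $S_{L-3}$ contains no tester, no $d_l$, and none of $g_{q+1},\dots,g_{2q}$. So the arcs among its players depend only on $i$, and so does its winner, which we call $a_i$. Likewise, the winner $b_j$ of $S_{L-2}$ depends only on $j$.

The players $d_0,\dots,d_{L-5}$ lose only to members of the chain, and each such elimination advances by at most one position along it. As $\winner$ is not on the chain, the elimination sequence visits $x$, and it takes at least $L-4$ steps to get there. So $x$ is eliminated in round $L-3$ or later.

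The whole chain is seeded in the subtree of height $L-4$ that contains $d_0$. Hence the player who eliminates $x$ is off the chain, and must be a word. Since $\winner$ beats no word, at least two more eliminations follow. So $x$ is eliminated in round $L-3$ or $L-2$, that is, by $a_i$ or $b_j$. Thus the players $a_1,\dots,a_q,b_1,\dots,b_q$ pass the tests, and Lemma~\ref{lem:tests} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
The instance has $2^{2q+6}$ players, $\bigoh(q^2)$ scenarios and a closed modulator of size $k=16q+6$. It is built in time $2^{\bigoh(q)}$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, it is a yes-instance exactly when the formula is satisfiable. An algorithm with running time $2^{o(k^2)}\poly$ would therefore decide satisfiability in time $2^{o(q^2)}=2^{o(\nu)}$. Under ETH this contradicts Proposition~\ref{prop:known}.
\end{proof}

\section{Concluding remarks and future work}

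We have extended the tractability of STF and PTF from few exceptional matches to few exceptional players, provided that these players include both sides of every uncertain match. Without this condition, PTF still has a fixed-parameter additive approximation scheme.

Several questions remain. Our $2^{o(k^2)}$ lower bound concerns STF only, and we do not know whether PTF with a closed modulator can be solved faster. We also do not know whether $2^{\bigoh(c\log c)}$ is optimal for either problem. For general modulators, it would be interesting to obtain a multiplicative approximation, or an exact FPT algorithm when the number of distinct probabilities is an additional parameter.

\begin{thebibliography}{99}

\bibitem{Aziz}
H.~Aziz, S.~Gaspers, S.~Mackenzie, N.~Mattei, P.~Stursberg, and T.~Walsh.
Fixing balanced knockout and double elimination tournaments.
\emph{Artificial Intelligence}, 262:1--14, 2018.

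\bibitem{Bhaskar}
U.~Bhaskar, J.~Chaudhary, S.~Gupta, P.~Jain, and S.~Seetharaman.
Robust value maximization in challenge the champ tournaments with probabilistic outcomes.
arXiv:2602.14966, 2026.

\bibitem{BGRS}
V.~Bla\v{z}ej, S.~Gupta, M.~S.~Ramanujan, and P.~Strulo.
On controlling knockout tournaments without perfect information.
In \emph{IPEC 2024}, LIPIcs 321, pages 7:1--7:15. arXiv:2408.15068.

\bibitem{CIT}
K.~Chatterjee, R.~Ibsen-Jensen, and J.~Tkadlec.
Robust draws in balanced knockout tournaments.
In \emph{IJCAI 2016}. arXiv:1604.05090.

\bibitem{CMZ24}
J.~Chaudhary, H.~Molter, and M.~Zehavi.
How to make knockout tournaments more popular?
In \emph{AAAI 2024}. arXiv:2309.09967.

\bibitem{CMZ25}
J.~Chaudhary, H.~Molter, and M.~Zehavi.
Adaptive manipulation for coalitions in knockout tournaments.
In \emph{AAAI 2025}. arXiv:2412.11799.

\bibitem{Cygan}
M.~Cygan, F.~V.~Fomin, A.~Golovnev, A.~S.~Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca\l{}a.
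Tight lower bounds on graph embedding problems.
\emph{Journal of the ACM}, 64(3), 2017.

\bibitem{DF1}
R.~G.~Downey and M.~R.~Fellows.
Fixed-parameter tractability and completeness I: Basic results.
\emph{SIAM Journal on Computing}, 24(4):873--921, 1995.

\bibitem{DF2}
R.~G.~Downey and M.~R.~Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{GRSZ}
S.~Gupta, S.~Roy, S.~Saurabh, and M.~Zehavi.
When rigging a tournament, let greediness blind you.
In \emph{IJCAI 2018}.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{Liu}
Y.~Liu, J.~Peng, Z.~Wang, and M.~Xiao.
The role of degrees and acyclic neighborhoods in the complexity of tournament fixing.
arXiv:2602.13422, 2026.

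\bibitem{RS}
M.~S.~Ramanujan and S.~Szeider.
Rigging nearly acyclic tournaments is fixed-parameter tractable.
In \emph{AAAI 2017}.

\bibitem{Tovey}
C.~A.~Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\bibitem{Vu}
T.~Vu, A.~Altman, and Y.~Shoham.
On the complexity of schedule control problems for knockout tournaments.
In \emph{AAMAS 2009}.

\bibitem{Wang}
Z.~Wang, J.~Peng, Y.~Liu, and M.~Xiao.
How hard is it to rig a tournament when few players can beat or be beaten by the favorite?
arXiv:2601.08530, 2026.

\bibitem{Zehavi}
M.~Zehavi.
Tournament fixing parameterized by feedback vertex set number is FPT.
In \emph{AAAI 2023}.

\end{thebibliography}

\end{document}
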